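# How Far Canonical Paths for Binary Matrices Must Stray

Claude

*Autonomous unpublished manuscript*

**Key Words:** Markov chain, canonical paths, congestion, binary matrices, rapid mixing

**Abstract:** We study canonical paths for the interchange walk on $n\times n$ binary matrices with fixed row and column sums. A path has deviation at most $k$ if it stays within $k$ entries of a Hamming geodesic between its endpoints. Krebs's paths have deviation at most 5. For $k\ge1$ and $n\ge 2^{84k}$, we construct margins for which every system of paths of deviation at most $k$ has congestion at least $2^{n/2^{56k}}$ times the number of matrices. For $k\ge6$ in this range, an upper bound valid for all margins shows that the worst-case exponent is $n2^{-\Theta(k)}$, up to constant factors. Thus deviation of order $\log n$ is necessary and sufficient for quasi-polynomial congestion on all margins. Paths that may backtrack achieve polynomial congestion on all margins with only six stray entries.

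## 1. Introduction:

Let $\mathfrak A$ be the set of $n\times n$ 0–1 matrices with given row and column sums. (Rectangular matrices are included by adding lines of zeros.) An *interchange* replaces a $2\times2$ submatrix

$$\begin{bmatrix}1&0\\0&1\end{bmatrix}\quad\text{by}\quad\begin{bmatrix}0&1\\1&0\end{bmatrix},$$

or the reverse. Interchanges make $\mathfrak A$ a connected graph, and a random walk on this graph is the usual way to sample from $\mathfrak A$. The classical analysis of the walk joins each pair $J,F\in\mathfrak A$ by a path and bounds the *congestion*, the largest number of paths that share an edge. The walk relaxes in polynomial time if the congestion is at most a polynomial in $n$ times $|\mathfrak A|$.

Krebs [12] splits the difference of $J$ and $F$ into circuits and unwinds them in turn. His Proposition 6 states a bound $O(n^2|\mathcal S|)$ for the congestion. Here $\mathcal S$ consists of $\mathfrak A$ and the matrices whose sums are lowered by one in one or two rows and in as many columns. The ratio $|\mathcal S|/|\mathfrak A|$ can be exponential, as the half-graph shows [8]. Later unwinding arguments [11], [1], [7] also need a hypothesis on the margins, the most general being P-stability. Margins at bounded distance from those of the half-graph are treated by a different construction in [8].

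The walk itself needs no such hypothesis. Fu, Qin and Wang [9] recently proved by a spectral method that it mixes rapidly for all margins, as Kannan, Tetali and Vempala [11] had conjectured. They also showed that the interchange graph has edge expansion at least one. By the theorem of Leighton and Rao [13], some fractional routing therefore has congestion $O(n^2|\mathfrak A|)$, although nothing follows about the shape of its paths. It is natural to ask whether a better count, or a better order of unwinding, would replace $|\mathcal S|$ by a polynomial times $|\mathfrak A|$ in Krebs's bound.

The main result of this paper is that neither can. An unwinding corrects the entries where $J$ and $F$ differ, once each, and holds a few other entries in a temporary state as it goes. We call the number of temporary entries the *deviation*; Section 2 gives the exact definition. For $k\ge1$ and $n\ge2^{84k}$, we construct margins for which every system of paths of deviation at most $k$ has congestion at least

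$$2^{\,n/2^{56k}}\,|\mathfrak A|.$$

Nothing is assumed about the choice of circuits, their order, or the way the paths are counted. In the other direction, for all margins and every integer $b\ge1$, we construct paths of deviation at most $6b$ with congestion at most

$$n^{O(b)}\,e^{4bn/2^{b}}\,|\mathfrak A|.$$

So the worst-case exponent falls geometrically with the deviation, and deviation of order $\log n$ is what it takes to reach $n^{O(\log n)}|\mathfrak A|$. We know of no earlier lower bound of this kind. The half-graph shows only that the upper bound $|\mathcal S|$ can be large. The examples of exponential congestion discussed in [6] have forbidden entries, and there the walk itself is slow.

The obstruction comes from never undoing a correction. If a path may backtrack, six temporary entries give polynomial congestion for all margins. This yields a short canonical path proof of rapid mixing, with a much weaker polynomial than that of [9].

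Section 2 contains definitions and two known theorems. Section 3 proves the lower bound, Proposition 3. Section 4 proves the upper bound, Proposition 5, combines the two in Corollary 9, and treats backtracking in Proposition 10.

## 2. Some Definitions:

Throughout, $n\ge2$, and $\mathfrak A=\mathfrak A(\mathbf r,\mathbf s)$ is the nonempty set of $n\times n$ binary matrices with row sums $\mathbf r$ and column sums $\mathbf s$. We also view the rows and columns as the vertices of a bipartite graph, and the entries as its edges. For binary matrices $X$ and $Y$, let $X\oplus Y$ be the set of entries where they differ. Their *distance* is $|X\oplus Y|$.

A *path* is a sequence of matrices in $\mathfrak A$, each obtained from the previous one by an interchange. Repetitions are allowed. A *system* $\Gamma$ contains one path from $J$ to $F$ for each ordered pair of distinct $J,F\in\mathfrak A$. Its *congestion* $c(\Gamma)$ is the largest number of its paths that use one edge of the interchange graph.

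**Theorem 1.** *Two members of $\mathfrak A$ at distance $2d>0$ are joined by a path of at most $d-1$ interchanges.*

**Proof:** See Brualdi [3], Theorem 3.2.

The walk in [12] picks two of the $N=\sum r_u$ ones at random and performs the corresponding interchange when it can. Let $\beta_1$ be its second largest eigenvalue.

**Theorem 2.** *If $|\mathfrak A|\ge2$, then for every system $\Gamma$,*

$$\beta_1\le1-\frac18\left(\binom N2\frac{c(\Gamma)}{|\mathfrak A|}\right)^{-2}.$$

**Proof:** Apply Diaconis and Stroock [5], Proposition 7, to this walk.

A binary matrix lies *between* $J$ and $F$ if it agrees with them wherever they agree. A *segment* from $J$ to $F$ is the sequence of binary matrices obtained from $J$ by flipping the entries of $J\oplus F$ one at a time, each once, in some order. Its members need not lie in $\mathfrak A$. A path from $J$ to $F$ has *deviation at most $k$* if, for some segment from $J$ to $F$, every matrix of either sequence is within distance $k$ of a matrix of the other. A system has deviation at most $k$ if all its paths do.

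Krebs unwinds a circuit by interchanges that all use one pivot column. Each entry of the circuit is flipped once. At any moment at most three further entries, all in the pivot column, are temporarily flipped. Since an interchange flips four entries, his paths have deviation at most 5.

## 3. A Lower Bound on Congestion:

**Proposition 3.** *Let $k\ge1$ and $n\ge2^{84k}$ be integers. There are margins for $n\times n$ matrices such that every system $\Gamma$ of deviation at most $k$ satisfies*

$$c(\Gamma)\ge2^{\,n/2^{56k}}\,|\mathfrak A|.$$

**Proof:** We choose margins for which matrices correspond to flows through a layered graph, and flows with a long edge are rare. We then exhibit many pairs $J,F$ whose difference contains a circuit that zigzags at many scales. A path of small deviation between such a pair must pass through a flow with a long edge.

*The margins.* We use a blown-up version of the flow representation of near half-graphs in [8]. Let $L$ be even and let $B>2f$. Take layers $V_0,\dots,V_L$, where $V_0$ and $V_L$ have $f$ vertices each and the others have $B$. Vertices in even layers are rows, and those in odd layers are columns. Direct each row–column edge toward its higher layer. Its *length* is the difference of the two layer numbers. The $L$ spaces between consecutive layers are called *gaps*.

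Let $H$ have a 1 exactly where the row lies in a lower layer than the column, and put $E(X)=X\oplus H$. The sum of a row of $X$ is its sum in $H$ minus its net outflow in $E(X)$. The sum of a column is its sum in $H$ plus its net outflow. So prescribing margins is the same as prescribing net outflows. We prescribe $+1$ at each vertex of $V_0$, $-1$ at each vertex of $V_L$, and $0$ elsewhere.

For $M\in\mathfrak A$, the set $E(M)$ is then an edge-disjoint union of $f$ directed routes from $V_0$ to $V_L$. In particular, exactly $f$ of its edges cross each gap. The routes are specified by a bijection from $V_0$ to $V_L$ and by listing, for each route and each inner layer, the vertex visited or the fact that the layer is skipped.

Let $\Lambda$ be a positive integer, and let $\mathfrak L$ be the set of $M\in\mathfrak A$ such that $E(M)$ has an edge of length greater than $\Lambda$. Such an edge skips $\Lambda$ consecutive layers. Hence

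$$|\mathfrak A|\le f!\,(B+1)^{f(L-1)},\qquad|\mathfrak L|\le fL\,f!\,(B+1)^{f(L-1)-\Lambda}.\tag{1}$$

*The pairs.* Put $R=6k$, $f=R+1$ and $\delta=k\Lambda$. We take $E(J)=J_1\cup\dots\cup J_f$ and $E(F)=F_1\cup\dots\cup F_f$. Both $J_h$ and $F_h$ run from the $h$th vertex of $V_0$ to the $h$th vertex of $V_L$ and visit every layer. Call these $2f$ routes *tracks*, and call $\{J_h,F_h\}$ *lane* $h$.

The tracks use distinct vertices in each inner layer, except as prescribed by a word that is read from layer $1$ up to layer $L-1$. The word has two kinds of letters.

i. A *blank* occupies $2\delta+2$ gaps and prescribes no coincidences.

ii. A *pinch* $[x,y]$, where one of the tracks $x,y$ belongs to $J$ and the other to $F$, occupies three gaps. The tracks $x$ and $y$ share their vertices in its two interior layers, and hence their edge in its middle gap.

The shared edge of a pinch cancels in $\Delta=J\oplus F$. Thus, in $\Delta$, the tracks $x$ and $y$ are joined to each other below the middle gap, and again above it. The graph $\Delta$ is a vertex-disjoint union of circuits, and each gap contains equally many of its edges from $E(J)$ and from $E(F)$.

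For $0\le h\le R$ and a track $x$ in a lane numbered above $h$, define a word $W_h(x)$, called a *block of order $h$*. The block $W_0(x)$ is a blank. For $h\ge1$, let $q$ be the track of lane $h$ belonging to the same matrix as $x$, and let $p$ be the other track of that lane. Set

$$W_h(x)=[p,q]\;W^1W^2W^3W^4W^5W^6W^7\;[x,p]\,[p,q],$$

where the seven *children* are copies of the following blocks:

$$W^1,W^4,W^7=W_{h-1}(p),\qquad W^2,W^5=W_{h-1}(x),\qquad W^3,W^6=W_{h-1}(q).$$

The whole word is $W_R(J_f)$. It has $7^R$ blanks and $P=(7^R-1)/2$ pinches, so

$$L=2+3P+7^R(2\delta+2).$$

This is even because $R$ is even.

In a block $W_h(x)$, the tracks other than $x$ in lanes above $h$ take part in no pinch. We call their portions in the block its *rails*. The *spine* of the block is the arc of $\Delta$ that enters at the bottom on track $x$. By induction on $h$, it stays in the block and leaves at the top on track $x$. Indeed, it climbs through all seven children on $x$, turns at $[x,p]$, descends through them on $p$, turns at the first $[p,q]$, and climbs through them on $q$. It then turns at the last $[p,q]$, turns again at the top of $[x,p]$, and leaves on $x$.

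The spine therefore crosses each child three times. One crossing is the child's spine, and the other two are *new* rails of the child. The child's remaining rails are portions of the rails of the parent. Along the parent's spine, the spines of the children occur in the order

$$2,\ 5,\ 7,\ 4,\ 1,\ 3,\ 6.\tag{2}$$

The same induction shows that, in every blank inside $W_h(x)$, the track $x$ and all tracks of lanes $1,\dots,h$ belong to the spine.

Now mark the edges of $\Delta$ one at a time, so that $t$ edges are marked at time $t$. A *front* is a vertex with exactly one marked edge. The *imbalance* of a gap is its number of marked edges from $E(J)$ minus its number of marked edges from $E(F)$.

**Lemma 4.** *If at every time at most $\delta$ gaps have nonzero imbalance, then at some time there are more than $2k$ fronts.*

**Proof:** For an arc $\sigma$ of $\Delta$, let $\varphi(\sigma,t)$ be the number of fronts among its interior vertices at time $t$. Call $\sigma$ *open* at $t$ if $\varphi(\sigma,t)\ge1$, that is, if it has both marked and unmarked edges. A rail of a block is *busy* if at some time both it and the spine are open. Define

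$$e(W,t)=\sum_\sigma\big(\varphi(\sigma,t)-1\big)^+,$$

where $\sigma$ runs over the spine and the rails of $W$. We prove the following by induction on $h$.

(∗) *If a block $W$ has order $h$ and $a$ busy rails, then $e(W,t)\ge(h-a)/3$ at some time $t$ when its spine is open.*

The whole word has order $6k$ and a single rail. So (∗) gives a time with at least $1+(6k-1)/3>2k$ fronts, which proves the lemma.

For $h=0$, (∗) holds because the spine is open at some time. Let $h\ge1$. Write $\gamma$ for the spine of $W$, $\gamma_i$ for the spine of $W^i$, and $a_i$ for the number of busy rails of $W^i$. For a rail $\sigma$ of $W$, write $\sigma_i$ for its portion in $W^i$. If $\sigma_i$ is busy in $W^i$, then $\sigma$ is busy in $W$. Hence $a_i\le a+2$.

Edge-disjoint arcs have disjoint interiors, and the function $(z-1)^+$ is superadditive on nonnegative integers. So $e(W,t)\ge e(W^i,t)$. Moreover $e(W,t)\ge e(W^i,t)+1$ in each of the following situations.

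(a) $\gamma_i$ is open, and $\gamma$ has an interior front that is not interior to $\gamma_i$.

(b) Some rail $\sigma$ of $W$ has two interior fronts that are not interior to $\sigma_i$.

For (b) this is immediate. For (a), let $z\ge1$ count the interior fronts of $\gamma$ that are not interior to $\gamma_i$. Then $\gamma$ contributes $z$ more than $\gamma_i$ does, while the two new rails together contribute at most $z-1$.

Applying (∗) to $W^i$, we see that the induction step is complete if, for some $i$, either

(A) $a_i\le a-1$, or

(B) whenever $\gamma_i$ is open, (a) or (b) holds.

Suppose that neither holds for any $i$. Since (B) fails, for each $i$ there is a time $t_i$ when $\gamma_i$ is open and its interior contains all the interior fronts of $\gamma$. At time $t_i$, the part of $\gamma$ before $\gamma_i$ is wholly marked or wholly unmarked, and so is the part after it.

The times $t_i$ are distinct. Reversing the order of marking replaces each marked set by its complement, which preserves both the fronts and the hypothesis. So we may assume $t_2<t_6$. At time $t_2$ the arc $\gamma_6$ has an unmarked edge, so all of $\gamma$ after $\gamma_2$ is unmarked. At time $t_6$ the arc $\gamma_2$ has a marked edge, so all of $\gamma$ before $\gamma_6$ is marked. By (2), $t_2<t_i<t_6$ for every other $i$. At such a time $t_i$, the arc $\gamma_2$ has a marked edge and $\gamma_6$ has an unmarked one. So $\gamma$ is then wholly marked before $\gamma_i$ and wholly unmarked after it.

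Apply this with $i=7$ and $i=1$. We get $t_7<t_1$, and within the children $W^2,\dots,W^6$:

- the crossings on $x$ are wholly marked at time $t_7$;
- the crossings on $p$ are wholly unmarked at $t_7$ and wholly marked at $t_1$;
- the crossings on $q$ are wholly unmarked at $t_1$.

No two crossings of one of these five children are ever open together, so its new rails are not busy. Since (A) fails, every busy rail of $W$ remains busy in each of $W^2,\dots,W^6$.

We claim that $W$ has a busy rail. Choose a blank inside $W^4$, and a time $t$ at which exactly $\delta+1$ of the $2\delta+2$ edges of track $x$ in this blank are marked. Then $t<t_7$, and $\gamma$ is open. In this blank, the tracks of lanes $1,\dots,h$ belong to $\gamma_4$ or to the crossing on $q$, so they are unmarked. All remaining tracks other than $x$ are rails of $W$. If none of these rails were open at $t$, each would contribute the same amount to every gap of the blank. The imbalance would then take one value on $\delta+1$ gaps and a different value on the other $\delta+1$. One of the two values is nonzero, contrary to the hypothesis. This proves the claim.

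Let $\sigma$ be a busy rail. It is busy in $W^2$ and $W^5$, whose spines are crossings on $x$. So $\sigma_2$ and $\sigma_5$ have marked edges by time $t_7$. It is also busy in $W^3$ and $W^6$, whose spines are crossings on $q$. So $\sigma_3$ and $\sigma_6$ still have unmarked edges at time $t_1$. Whenever $\gamma_4$ is open we have $t_7<t<t_1$, and then both $\sigma_2\cup\sigma_3$ and $\sigma_5\cup\sigma_6$ are open. Thus (b) holds for $i=4$ at all these times. This is (B), a contradiction. ∎

*Every path meets $\mathfrak L$.* Let $J,F$ be one of our pairs, and suppose that a path from $J$ to $F$ has deviation at most $k$ and avoids $\mathfrak L$. Its segment $X_0,X_1,\dots$ defines an order of marking $\Delta$. Each $X_t$ is within distance $k$ of some $M\in\mathfrak A\setminus\mathfrak L$.

At a front, the line sum of $X_t$ is wrong. Changing $k$ entries affects at most $2k$ lines, so there are at most $2k$ fronts. At a gap with nonzero imbalance, the number of crossing edges of $E(X_t)$ is not $f$, so an edge of $X_t\oplus M$ crosses that gap. There are at most $k$ such edges. Each lies in $E(X_t)$ or $E(M)$, and so has length at most $\Lambda$. Hence at most $k\Lambda=\delta$ gaps have nonzero imbalance. This contradicts Lemma 4.

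*The count.* A pair is specified by choosing $2f$ distinct vertices in each inner layer, except for $2P$ layers where we choose $2f-1$. The tracks of one matrix are vertex-disjoint, so different choices give different pairs. There are therefore at least $(B-2f)^{2f(L-1)-2P}$ pairs.

Each of their paths uses an edge of the interchange graph incident to $\mathfrak L$, and there are at most $(BL)^4|\mathfrak L|$ such edges. With $\theta=(B-2f)/(B+1)$, the bounds (1) give

$$\frac{c(\Gamma)}{|\mathfrak A|}\ge\frac{(B+1)^{\Lambda-2P}\,\theta^{2fL}}{(f!)^2\,fL\,(BL)^4}.\tag{3}$$

Take $B=2^{28k}$ and $\Lambda=\lceil n/B^2\rceil$, so that $\Lambda\ge B$. Since $7^6<2^{17}$ and $36k(6k+1)^2\le2^{11k}$, we have $36kf^27^R\le B$. It follows that

$$2P\le\frac\Lambda2,\qquad L\le3k\Lambda7^R\le\frac{B\Lambda}{12f^2}.$$

Also $\theta\ge1-3f/B\ge e^{-6f/B}$, so $\theta^{2fL}\ge e^{-\Lambda}$. Finally, $(f!)^2\le2^{2f^2}\le2^\Lambda$ and $fL(BL)^4\le\Lambda^{15}\le2^\Lambda$. The right side of (3) is thus at least

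$$\left(\frac{\sqrt B}{4e}\right)^{\Lambda}\ge2^\Lambda\ge2^{\,n/2^{56k}}.$$

The matrices have at most $BL/2\le n$ rows and at most as many columns. Adding lines of zeros makes them $n\times n$. ∎

**Remark:** The same count applies when each pair splits a unit of flow among several paths of deviation at most $k$. It also applies to the switch walk on simple graphs with $2n$ vertices. Add all edges between row vertices. Comparing the degree sums of the two sides shows that, in every graph with the resulting degrees, the rows form a clique and the columns an independent set. These graphs therefore correspond exactly to $\mathfrak A$.

**Remark:** For Krebs's own paths, far smaller examples suffice. Take $f=1$, $B=9$ and an even $L\ge4$. There are $72^{L-1}$ pairs of internally disjoint routes that visit every layer. In unwinding the circuit formed by such a pair, his algorithm flips every entry joining the pivot column to a row of the circuit. One of these entries has length at least $L/2$. By (1) with $\Lambda=L/2-1$, some matrix lies on at least $(2.27)^L|\mathfrak A|/(8L)$ paths.

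## 4. Canonical Paths for Arbitrary Margins:

Put $Q=n^2+1$. At most $Q^d$ binary matrices lie within distance $d$ of a given one.

**Proposition 5.** *For all margins and every integer $b\ge1$, there is a system $\Gamma$ of deviation at most $6b$ with*

$$c(\Gamma)\le24\,Q^{17b}\,e^{4bn/2^b}\,|\mathfrak A|.$$

**Proof:** As in Jerrum and Sinclair [10] and Krebs [12], we encode a pair $J,F$ by the complement $J+F-X$ of a partly unwound matrix $X$. We choose the order of unwinding so that both $X$ and its complement stay close to $\mathfrak A$. We need three lemmas.

Number the rows so that $r_1\ge\dots\ge r_n$. Call a binary matrix with column sums $\mathbf s$ *safe* if, for every $i$, its first $i$ rows contain at least $r_1+\dots+r_i$ ones. Its *defect* is the total surplus of those rows $u$ whose sum exceeds $r_u$. The first lemma is the familiar transfer step in proofs of the Gale–Ryser theorem.

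**Lemma 6.** *A safe matrix of defect $d$ is within distance $2d$ of $\mathfrak A$.*

**Proof:** If $d>0$, let $v$ be the first row whose sum is less than $r_v$. Some row $u<v$ has sum greater than $r_u\ge r_v$. So some column has a 1 in row $u$ and a 0 in row $v$. Exchange these two entries. No row before $v$ has a deficit, so the matrix stays safe, and its defect falls by one. ∎

Let $G$ be a loopless directed multigraph with labelled arcs, in which each vertex $u$ has in-degree and out-degree $a_u$. A *stacking* of $G$ is a partition of its arcs into directed cycles without repeated vertices, together with an ordering at each vertex of the cycles through it. These orderings must all be restrictions of some ordering of all the cycles. The next lemma is a form of the correspondence of Cartier and Foata [4], and the proof is Wilson's cycle popping [16].

**Lemma 7.** *$G$ has exactly $\prod_u a_u!$ stackings.*

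**Proof:** A stacking orders the arcs leaving each vertex. We show that each choice of such orders comes from exactly one stacking. By following first arcs we find a cycle $Z$ made of first arcs. Given a stacking that induces the orders, take the earliest of its cycles that meets $Z$. This cycle leaves each vertex of $Z$ that it visits by the first arc, so it equals $Z$. Thus the stackings in question are obtained by placing $Z$ before a stacking of $G-Z$ that induces the remaining orders. Now use induction. ∎

Given $J\ne F$, suppose that $J\oplus F$ has $2c_j$ entries in column $j$ and $2a_u$ entries in row $u$. In each column, match the $c_j$ entries of $J\oplus F$ where $J$ is 1 with the $c_j$ where $J$ is 0, uniformly at random. (Random pairings were used in [11].) A matched pair is a *move* from the row of the first entry to the row of the second. To *apply* a move is to flip both its entries.

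The moves form a multigraph $G$ on the rows, with in-degrees and out-degrees $a_u$. Choose a stacking of $G$ uniformly at random. Each choice of matchings and stacking has probability

$$\Big(\prod_jc_j!\prod_ua_u!\Big)^{-1},\tag{4}$$

which depends only on the set $J\oplus F$.

We treat the cycles of the stacking in the order of their lexicographically least entries. Let $C$ be the current cycle. For $S\subseteq C$, let $X(S)$ be $J$ with the earlier cycles and $S$ applied, and let $K(S)=J+F-X(S)$. Both are binary matrices between $J$ and $F$, with column sums $\mathbf s$.

The *gain* $g_S(i)$ is the number of moves of $S$ entering $\{1,\dots,i\}$ minus the number leaving it. If $g_S\ge0$, then $X(S)$ is safe. If $g_S\le0$, then $K(S)$ is safe. If $S$ is a union of at most $b$ runs of consecutive moves, both matrices have defect at most $b$.

A *schedule of width $b$* for $C$ is a sequence of subsets leading from $\emptyset$ to $C$, such that consecutive sets differ in at most two moves, and each set has nonnegative gain and at most $b$ runs.

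Given a schedule for each cycle, we build a path from $J$ to $F$. Replace each $X(S)$ by a nearest member of $\mathfrak A$, which is within distance $2b$ by Lemma 6. Consecutive replacements are within distance $4b+4$ of each other. By Theorem 1, we can join them with at most $2b+1$ interchanges. Every matrix of the resulting path is within $b$ interchanges of a replacement, and hence within distance $6b$ of some $X(S)$.

**Lemma 8.** *Suppose every cycle is given a schedule of width $b$. Let $\mathcal K\supseteq\mathfrak A$ contain all the matrices $K(S)$ that can arise from these schedules. Then the matchings and stackings can be chosen so that $c(\Gamma)\le24\,Q^{10b}|\mathcal K|$.*

**Proof:** Fix $X$ and $K$. We count the choices of $J$, $F$, matchings and stacking for which $X(S)=X$ and $K(S)=K$ at some stage. All of them have the same probability (4), since $J\oplus F=X\oplus K$.

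Each move pairs an entry of $X\oplus K$ where $X$ is 1 with one where $X$ is 0. So there are at most $\prod c_j!$ choices of matchings. Fix one, and direct each pair from its 1 in $X$ to its 0 in $X$. The resulting multigraph $G'$ is $G$ with the applied moves reversed. Every cycle of the stacking other than $C$ is still a directed cycle in $G'$.

Delete from $C$ each move whose status, applied or not, differs from that of the next move. If there is no such move, delete any one. Say $d$ moves are deleted, so $1\le d\le2b$. What remains of $C$ consists of $d$ vertex-disjoint directed paths of $G'$, possibly single vertices. Join them by $d$ new labelled arcs into one directed cycle $C^*$ on the rows of $C$. This gives a multigraph $G^*$ with in-degrees and out-degrees $a_u$. Putting $C^*$ in the place of $C$ gives a stacking of $G^*$.

There are at most $\sum_{d\le2b}n^{4d}\le2Q^{4b}$ choices of the deleted and new arcs. By Lemma 7 there are $\prod a_u!$ stackings of $G^*$. These data determine $C^*$, which is the cycle containing the new arcs, and hence the moves of $C$. They also determine the other cycles, the orderings at the rows, and which cycles precede $C$. One of two directions around $C$ then determines $S$, and with it $J$ and $F$. So the probabilities of all the choices that produce $(X,K)$ sum to at most $4Q^{4b}$.

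A matrix $M$ is within distance $6b$ of at most $Q^{6b}$ matrices $X$. The expected number of paths through $M$ is therefore at most $\mu=4Q^{10b}|\mathcal K|$. Make the random choices independently for different pairs, as in Raghavan and Thompson [14]. By Chernoff's bound, at least $6\mu$ paths pass through $M$ with probability at most $2^{-6\mu}<1/|\mathfrak A|$. Some outcome avoids this for every $M$. ∎

*Steps.* Replace each move of $C$, from $u$ to $v$ say, by $|u-v|$ unit *steps* from $u$ to $v$ on the integers. Starting from the least row of $C$, we get a closed walk $w_0,\dots,w_T$. For a set $U$ of steps, define $g_U$ as for moves.

We round $U$ to a set of moves in two ways. Both $U^+$ and $U^-$ contain the moves with all their steps in $U$, and omit those with none. A move with some but not all of its steps in $U$ goes into $U^+$ if it decreases the row number, and into $U^-$ otherwise. Then

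$$g_{U^-}\le g_U\le g_{U^+}.\tag{5}$$

Each included move has a step in $U$, and each omitted move has a step outside $U$. So if $U$ is a union of at most $b$ intervals, then $U^+$ and $U^-$ have at most $b$ runs each. Also $U^+$ grows when $U$ grows.

*The schedule.* An *excursion* is a nonempty interval of the walk that begins and ends at the same value and is strictly larger in between. Its *weight* is the number of its interior positions at which a move begins. The rows of $C$ are distinct, so the whole walk is an excursion of weight less than $n$.

Deleting the first and last steps of an excursion leaves at most two consecutive excursions. Indeed, a position where two of them meet is a local minimum of the walk, hence a row of $C$, and $C$ visits that row only once. Define a procedure $\mathrm{Fill}(E,c)$, which adds the steps of an excursion $E$ to $U$.

i. If $c=1$, add the steps of $E$ one at a time, from last to first.

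ii. If $c>1$, run $\mathrm{Fill}(E',c)$ on the heavier (or only) inner excursion $E'$. Then run $\mathrm{Fill}(E'',c-1)$ on the other one. Omit calls to excursions that do not exist. Finally, add the first and last steps of $E$ together.

Treating the heavier part first is a standard device for evaluating trees with few registers; compare [15].

The weight of $E''$ is at most half that of $E$. By induction, throughout $\mathrm{Fill}(E,c)$ the added steps form at most $c$ disjoint intervals. All are whole excursions, except for at most one, the *tail*. The tail is a proper final portion of an excursion whose weight is at most $2^{1-c}$ times that of $E$.

Run the procedure on the whole walk with $c=b$. Whole excursions have gain zero. A tail ends at a smaller value than it begins, so its gain is nonnegative. By (5), the sets $U^+$ form an increasing schedule of width $b$.

The matrices $X(U^+)$ therefore lie along a segment from $J$ to $F$, at most four entries apart. Each matrix of this segment is within distance $2b+2$ of the path. So the path has deviation at most $6b$.

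*The size of $\mathcal K$.* Let $U_0$ be $U$ without its tail, and let $Z$ be the set of moves lying wholly in the tail. If $Z$ is nonempty, it is a run of at most $\ell=2^{1-b}n$ moves, from a row $v$ to a row $u\ne v$.

The sets $U^+$ and $U_0^-\cup Z$ can differ only in moves that are cut by an end of one of the intervals. There are at most $2b$ such moves. So $K(U^+)$ is within distance $4b$ of $K_1=K(U_0^-\cup Z)$. Applying the moves of $Z$ to $K_1$ gives $K(U_0^-)$, which is safe by (5) and has defect at most $b$.

Direct each entry of $K_1$ from its row to its column if it is 1, and from its column to its row if it is 0. Then $Z$ gives a directed walk of length at most $2\ell$ from $v$ to $u$. Take a shortest directed route from $v$ to $u$, with vertex set $Y$, and flip its entries to obtain $K_2$. If $Z$ is empty, take $Y=\emptyset$ and $K_2=K_1$. The matrix $K_2$ has the same margins as $K(U_0^-)$, so it is within distance $2b$ of $\mathfrak A$ by Lemma 6.

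The pair $(K_2,Y)$ determines $K_1$. A shortest route has no forward chords. So in $K_2$ every edge inside $Y$ points from a later vertex of the route to an earlier one, and consecutive vertices are adjacent. Only one ordering of $Y$ has these properties.

The set $Y$ has at most $2\ell+1$ of the $2n$ vertices. The number of choices for it is at most

$$(2n+1)(en/\ell)^{2\ell}\le Q\,e^{4bn/2^b}.$$

We may therefore take $|\mathcal K|\le Q^{6b+1}e^{4bn/2^b}|\mathfrak A|$. Lemma 8 finishes the proof. ∎

For $k\ge6$, let $\rho_k(n)$ be the least number such that, for all margins of $n\times n$ matrices, some system of deviation at most $k$ has congestion at most $\rho_k(n)|\mathfrak A|$.

**Corollary 9.** *There is an absolute constant $C_0$ such that, for $6\le k\le\frac1{84}\log_2n$,*

$$2^{-56k}\,n\le\log_2\rho_k(n)\le C_0\,2^{-k/7}\,n.$$

*In particular $\rho_k(n)\ge2^{n^{1/3}}$ throughout this range. For $k\ge6\lceil\log_2n\rceil$, on the other hand, $\rho_k(n)\le n^{O(\log n)}$.*

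**Proof:** The lower bounds follow from Proposition 3. Proposition 5 with $b=\lfloor k/6\rfloor$ gives $\log_2\rho_k(n)=O(k\log n+k2^{-k/6}n)$. In the stated range both terms are $O(2^{-k/7}n)$. For the last assertion, take $b=\lceil\log_2n\rceil$. ∎

Lemma 8 does not require the schedule to be increasing. If moves may be undone, a single interval of steps is enough. Its two ends are kept level by the mountain climbing argument, which Bhatnagar, Randall, Vazirani and Vigoda [2] and Dyer, Jerrum and Müller [6] used to build canonical paths for matchings. Here the altitude of a row is its rank by row sum.

**Proposition 10.** *For all margins there is a system $\Gamma$ with $c(\Gamma)\le24\,Q^{16}|\mathfrak A|$, in which every matrix on the path from $J$ to $F$ is within distance 6 of a matrix between $J$ and $F$.*

**Proof:** The walk $w_0,\dots,w_T$ of a cycle attains its minimum only at $0$ and $T$, and its maximum at a single position $z$. Form a graph on the pairs $(i,j)$ with $0\le i\le z\le j\le T$ and $w_i=w_j$. Two pairs are adjacent if each coordinate differs by exactly one.

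The pairs $(z,z)$ and $(0,T)$ have degree one. Any other pair has $0<i<z<j<T$. Suppose $\alpha$ of the two neighbors of $i$, and $\alpha'$ of the two neighbors of $j$, have value above $w_i$. Then the degree of $(i,j)$ is $\alpha\alpha'+(2-\alpha)(2-\alpha')$, which is even. Hence $(z,z)$ and $(0,T)$ lie in the same component.

Follow a route from the first to the second, and let $U$ be the set of steps between positions $i$ and $j$. Then $g_U=0$, so by (5) the sets $U^+$ form a schedule of width one. The sets $U^+$ and $U^-$ differ in at most two moves, and $K(U^-)$ is safe with defect at most one. So $K(U^+)$ is within distance 6 of $\mathfrak A$. Apply Lemma 8 with $b=1$ and $|\mathcal K|\le Q^6|\mathfrak A|$. ∎

**Remark:** By Theorem 2, Proposition 10 bounds $(1-\beta_1)^{-1}$ by a polynomial in $n$ for all margins with $|\mathfrak A|\ge2$. That conclusion is due to Fu, Qin and Wang [9], whose bound is far better. What Propositions 3 and 10 add is that a bounded number of temporary entries gives polynomial congestion for all margins when backtracking is allowed, and cannot do so when it is forbidden. We have not determined the best constants in Corollary 9, or whether deviation $O(\log n)$ allows polynomial rather than quasi-polynomial congestion.
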